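# THE WORST-CASE ADIABATIC TIME OF SIMULATED ANNEALING FOR CLIENT-SERVER ASSIGNMENT WITH TWO SERVERS

Claude

*Autonomous unpublished manuscript*

## Abstract

The adiabatic time of simulated annealing is the number of steps needed to cool from a temperature $T_0$ to a prescribed temperature $T_f$ and end close to equilibrium. We study its worst case for assigning $M$ users to two servers, with a lazy chain, fixed accuracy and a bounded weight on load imbalance. When each edge weight is negligible compared with the bound $d$ on the weighted degrees, we find the exact exponential growth rate in $M$ for the best cooling scheme, for exponential cooling and for logarithmic cooling. Exponential cooling attains the best rate, while logarithmic cooling can be exponentially slower. If $T_0\ge 2T_f$, the best time is the square root of the worst-case mixing time at $T_f$, up to a factor $e^{o(M)}$. For arbitrary edge weights we determine the best rate to within $\log 2$. The lower bound comes from a graph with two communities, and it holds even for schemes that know the graph and may reheat subexponentially often.

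*Keywords:* Simulated annealing, adiabatic time, client-server assignment, cooling schemes, lower bounds, metastability.

## 1. Introduction

Simulated annealing (SA) [1] runs a Metropolis chain while lowering its temperature. Duong-Ba, Nguyen and Bose [2] studied a version in which cooling stops at a prescribed temperature $T_f$, so that the system can keep adapting. They bounded the *adiabatic time*, the number of cooling steps needed to end near the stationary distribution at $T_f$. For the Client-Server assignment problem with $M$ users and two servers, their bound for exponential cooling is, up to polynomial factors,

$$
(M/2)^M\exp(M\Delta F/T_f), \tag{1.1}
$$

where $\Delta F$ is the largest change of the cost in one move. We ask how far (1.1) can be lowered if both the analysis and the cooling scheme may be changed.

The cost is $\alpha$ times the total load plus $\beta$ times the load imbalance. Let $d$ bound the weighted degrees of the user graph, and measure inverse temperature by $\theta=\alpha d/(2T)$. Put

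$$
I(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x),\qquad
B(\theta)=\max_{|x|\le1}\left\{\tfrac{\theta}{2}x^2-I(x)\right\}.
$$

Consider the lazy chain, a fixed accuracy $\epsilon<1/2$, and instances with $\beta/\alpha$ bounded and all edge weights $o(d)$. We prove that the worst-case time is $\exp(M\cdot\text{rate}+o(M))$, with the following rates.

| Scheme | Rate |
|---|---|
| Best scheme for each instance | $\max\{B(\theta_0),\ \frac12B(\theta_f)\}$ |
| Exponential cooling | $\max\{B(\theta_0),\ \frac12B(\theta_f)\}$ |
| Logarithmic cooling | $\max\{\frac{\theta_f}{\theta_0}B(\theta_0),\ \frac12B(\theta_f)\}$ |
| Constant temperature $T_f$, for comparison | $B(\theta_f)$ |

For arbitrary edge weights and $T_0\ge2T_f$, the best rate is within $\log2$ of $\alpha d/(8T_f)$. In particular, no cooling scheme admits a bound $C^M\exp(cM\Delta F/T_f)$ with constants $C$ and $c<1/8$.

The classical theory of cooling schemes [3, 4, 5] fixes the cost function and lets the temperature tend to zero. Here the temperatures are fixed and the instance grows. The adiabatic theorems of [6] concern interpolation between two transition matrices. At a fixed temperature, the relaxation time of an Ising model can be bounded through the cut-width of its graph [7]. On the complete graph, the Curie–Weiss model, its growth rate is the barrier $B(\theta)$ [8, 9].

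That barrier does not give a lower bound for cooling from a high temperature, because it separates two phases that are exchanged by symmetry. Restricted dynamics [10] and swapping [11] avoid it, and He et al. [12] recently proved that annealing samples the Curie–Weiss model in polynomial time. The question left is how slow a mode can be if it is *invariant* under exchanging the servers, and whether cooling can avoid such a mode too. We show that the largest rate of such a mode is $B/2$, and that there are instances on which no cooling scheme avoids it.

Two ideas in the proofs come from earlier work. First-order transitions were used to obstruct tempering in [13, 14]. We create one from the imbalance penalty, place it just above $T_f$, and make its barrier as high as our upper bound permits. The upper bound interpolates between two assignments at random, as in [15, 16]. Its error term is of the same order as that of the mean-field approximation [17, 18]. The factor $1/2$ comes from an inequality that treats an assignment and its mirror image together (Lemma 3.1).

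Section 2 fixes the model. Section 3 proves the upper bounds. Section 4 constructs the hard instances and derives the rates, Section 5 evaluates them numerically, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem formulation

The communication matrix $A$ is symmetric and nonnegative, with zero diagonal and degrees $d_u=\sum_vA_{uv}\le d$. An assignment is a vector $\sigma\in\Omega=\{-1,1\}^M$. The load $S_i$ of server $i$ is the total weight of the edges with at least one endpoint on it. Then $S=S_1+S_2$ is the total load of [2, (4.1)], and the cost of [2, (4.4)] is

$$
F=\alpha S+\beta\max_i\,(S_i-S/2),\qquad \alpha>0,\ \beta\ge0 .
$$

The total load is the total edge weight plus the weight of the cut. Also $|S_1-S_2|=\frac12|\sum_ud_u\sigma_u|$. With

$$
J=A/d,\qquad \ell_u=d_u/d,\qquad \kappa=\beta/(2\alpha),\qquad \theta=\alpha d/(2T),
$$

we therefore have $F/T=\theta H+\text{const}$, where

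$$
H(\sigma)=-\tfrac12\sigma^{T}J\sigma+\kappa\,|\ell\cdot\sigma| . \tag{2.1}
$$

**Definition 2.1.** (Instances.) *Fix $\kappa_0>0$. The class $\mathcal C_M(\omega)$ consists of the instances with $M$ users, $\kappa\le\kappa_0$ and $J_{uv}\le\omega$ for all $u,v$.*

The class $\mathcal C_M(1)$ places no restriction on the graph. Put $h=1+\kappa_0$. Then $|H|\le hM$, one move changes $H$ by at most $2h$, and $J$ has operator norm at most one.

### 2.2. Simulated annealing algorithm

One step of $P_\theta$ picks a user and one of the two servers uniformly. It assigns the user to that server with probability $\min\{1,e^{-\theta\Delta H}\}$. This is the lazy version of Algorithm 2 of [2]. Some holding is needed for upper bounds, since the non-lazy chain is periodic when $F$ is constant. Our lower bounds hold for both versions, with the same proofs.

The matrix $P_\theta$ is reversible for $\pi_\theta\propto e^{-\theta H}$, has nonnegative spectrum, and commutes with $\sigma\mapsto-\sigma$. Functions and measures invariant under this map are called *even*. Let

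$$
\mathcal E_\theta(f)=\tfrac12\sum_{\sigma,\sigma'}\pi_\theta(\sigma)P_\theta(\sigma,\sigma')\big(f(\sigma)-f(\sigma')\big)^2 .
$$

We write $\gamma(\theta)$ for the infimum of $\mathcal E_\theta(f)/\operatorname{Var}_{\pi_\theta}f$ over nonconstant $f$, and $\gamma^{\rm ev}(\theta)$ for the infimum over nonconstant even $f$.

**Definition 2.2.** (Adiabatic time.) *Fix $0<\theta_0<\theta_f$. A cooling scheme of length $K\ge1$ is a sequence $\theta_0\le\theta_1\le\dots\le\theta_K=\theta_f$. Its error is*

$$
\max_\nu\|\nu P_{\theta_0}\cdots P_{\theta_K}-\pi_{\theta_f}\|_{TV}.
$$

*The least $K$ for which some scheme has error at most $\epsilon$ is $K_{\rm opt}(\epsilon)$. The times $K_{\exp}(\epsilon)$ and $K_{\log}(\epsilon)$ are defined in the same way for the two families of [2],*

$$
\theta_k=\theta_0(\theta_f/\theta_0)^{k/K}
\qquad\text{and}\qquad
\theta_k=\theta_0\frac{\log(k+r)}{\log r},
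$$

*where $r>1$ solves $r^{\theta_f/\theta_0}=K+r$. The time $K_{\rm fix}(\epsilon)$ is obtained by using $P_{\theta_f}$ at every step.*

Constants $C$ and the terms $O(\cdot)$, $o(\cdot)$ may depend on $\kappa_0$, $\epsilon$ and the range of $\theta$. In the upper bounds they are uniform over instances. We always take $M$ large.

### 2.3. The Curie–Weiss barrier

Let $w_\theta(x)=I(x)-\theta x^2/2$, and let $m(\theta)$ be the largest solution of $m=\tanh(\theta m)$. The function $m$ is continuous, vanishes for $\theta\le1$, and is strictly increasing for $\theta\ge1$.

**Observation 2.1.** *The function $t\mapsto w_\theta(\sqrt t)$ is strictly convex on $[0,1]$, with minimum $-B(\theta)$ at $t=m(\theta)^2$. The function $B$ is continuous, both $B(\theta)$ and $B(\theta)/\theta$ are nondecreasing, and*

$$
\theta/2-\log2\le B(\theta)\le\theta/2 .
$$

Convexity follows from $I(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$. The statements about $B$ follow from its definition and $0\le I\le\log2$.

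## 3. Analysis Framework for Simulated Annealing

Throughout this section the instance lies in $\mathcal C_M(\omega)$, $\theta\le\theta_f$, and

$$
\eta=\min\{\log2,\ 4\theta_f\sqrt\omega\}.
$$

For a continuous function $f$ on $[-1,1]$, define its greatest height above a chord by

$$
G_f(a,b)=\max_{0\le s\le1}\big\{f((1-s)a+sb)-(1-s)f(a)-sf(b)\big\}.
$$

This quantity is nonnegative, subadditive in $f$, and zero for convex $f$. Write $G=G_{w_\theta}$.

**Lemma 3.1.** *For all $a,b\in[-1,1]$,*

$$
G(a,b)+G(a,-b)\le B(\theta).
$$

*Proof.* Let $W=w_\theta+B(\theta)$ on $[-m(\theta),m(\theta)]$ and $W=0$ elsewhere. By Observation 2.1, $W$ is a convex nonincreasing function of $x^2$. The difference $w_\theta-W$ is a convex nondecreasing function of $x^2$, and hence is convex in $x$. Thus $G\le G_W$.

By symmetry and continuity we may assume $0<a<b$. Interpolate $W$ linearly in the variable $x^2$ at the nodes $0,a^2,b^2$. The interpolant is

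$$
W(b)+pf_1(x)+qf_2(x),\qquad f_1=1-\frac{x^2}{b^2},\quad f_2=\Big(1-\frac{x^2}{a^2}\Big)_+ .
$$

Monotonicity gives $p\ge0$, convexity gives $q\ge0$, and $p+q=B(\theta)-W(b)\le B(\theta)$. The interpolant dominates $W$ on $[-b,b]$ and agrees with it at $\pm a,\pm b$. Hence

$$
G_W(a,\pm b)\le pG_{f_1}(a,\pm b)+qG_{f_2}(a,\pm b).
$$

Finally,

$$
G_{f_1}(a,b)+G_{f_1}(a,-b)=\frac{(a-b)^2+(a+b)^2}{4b^2}\le1,
$$

while $G_{f_2}(a,b)=0$ and $G_{f_2}(a,-b)\le1$. ∎

**Proposition 3.1.** *Let $U,V\subset\Omega$ be nonempty, and suppose that $R\subset\Omega$ meets every shortest hypercube path from a point of $U$ to a point of $V$. Then*

$$
\pi_\theta(R)\ge\min\{\pi_\theta(U),\pi_\theta(V)\}\,
\exp\big(-M(B'+\eta)-C\sqrt{M\log M}\big) \tag{3.1}
$$

*with $B'=B(\theta)$. If $R$ also meets every shortest path from a point of $U$ to a point of $-V$, then (3.1) holds with $B'=B(\theta)/2$.*

*Proof.* Write $\pi=\pi_\theta$. We first prove (3.1) with $4\theta\sqrt\omega$ in place of $\eta$.

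**Step 1: the endpoints.** Let $X\sim\pi(\cdot\mid U)$ and $Y\sim\pi(\cdot\mid V)$ be independent, and put

$$
a_u=\mathbb E[X_u\mid X_1,\dots,X_{u-1}],\qquad b_u=\mathbb E[Y_u\mid Y_1,\dots,Y_{u-1}].
$$

Define $\Xi(a,X)=\sum_u[\log(1+a_uX_u)-I(a_u)]$. The chain rule gives

$$
\log\big(2^M\pi(X)\big)=\log\pi(U)+\sum_uI(a_u)+\Xi(a,X), \tag{3.2}
$$

and similarly for $Y$.

The summands of $\Xi$ are martingale differences bounded above by one. Their conditional variances are at most one, because $t\log^2t\le1$ on $[0,2]$. The variables $X_v-a_v$ are also martingale differences, so

$$
\mathbb E\|J(X-a)\|_2^2\le\sum_{u,v}J_{uv}^2\le M\omega .
$$

By Chebyshev's inequality, with probability at least $3/4$,

$$
|\Xi(a,X)|,\ |\Xi(b,Y)|\le4\sqrt M,\qquad
\|J(X-a)\|_2,\ \|J(Y-b)\|_2\le4\sqrt{M\omega}. \tag{3.3}
$$

Let $\mathcal A$ be the event that (3.3) holds and $\sum_uG(a_u,b_u)\le MB'$. If $B'=B(\theta)$, the last condition always holds by Lemma 3.1. If $B'=B(\theta)/2$, it holds for at least one of $b$ and $-b$. Replacing $(V,Y,b)$ by $(-V,-Y,-b)$ preserves (3.3), $\pi(V)$ and the hypothesis on $R$. So in both cases we may assume $\mathbb P(\mathcal A)\ge3/8$.

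**Step 2: a random path.** Let $L=4M^2$, and let $\tau_1,\dots,\tau_M$ be uniform on $\{1,\dots,L\}$, independent of each other and of $(X,Y)$. Put $Z^j_u=Y_u$ if $\tau_u\le j$, and $Z^j_u=X_u$ otherwise.

With probability at least $7/8$ the $\tau_u$ are distinct. In that case $Z^0,\dots,Z^L$ traces a shortest path from $X$ to $Y$, which meets $R$. Hence there is a deterministic $j$ such that $Z=Z^j$ satisfies

$$
\mathbb P(\mathcal A,\ Z\in R)\ge\frac1{4(L+1)}\ge\frac1{20M^2}. \tag{3.4}
$$

Put $s=j/L$ and $c=(1-s)a+sb$. The conditional mean of $Z_u$ given $(X_v,Y_v,Z_v)_{v<u}$ is $c_u$.

**Step 3: entropy and energy along the path.** The martingale $\Xi(c,Z)$ obeys the same bounds on its increments as $\Xi(a,X)$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Ee^{\lambda\Xi(c,Z)}\le e^{\lambda^2M}$ for $0\le\lambda\le1$. Thus, except with probability $M^{-4}$,

$$
\Xi(c,Z)\le4\sqrt{M\log M}. \tag{3.5}
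$$

Given $(X,Y)$, the coordinates of $Z$ are independent, with mean vector $(1-s)X+sY$. The matrix $J$ has zero diagonal, the absolute value is convex, and $\ell\cdot Z$ has conditional variance at most $M$. Therefore

$$
\mathbb E[H(Z)\mid X,Y]\le(1-s)H(X)+sH(Y)+\tfrac{s(1-s)}2(X-Y)^TJ(X-Y)+\kappa\sqrt M. \tag{3.6}
$$

The bounded differences inequality [19] bounds the conditional probability that $H(Z)$ exceeds its conditional mean by $t$ by $\exp(-t^2/(2h^2M))$. So, except with probability $M^{-4}$,

$$
H(Z)\le\mathbb E[H(Z)\mid X,Y]+3h\sqrt{M\log M}. \tag{3.7}
$$

On $\mathcal A$ we also have

$$
\begin{aligned}
(X-Y)^TJ(X-Y)&=(a-b)^TJ(a-b)+(X-Y+a-b)^TJ\big((X-a)-(Y-b)\big)\\
&\le\|a-b\|_2^2+32M\sqrt\omega .
\end{aligned}\tag{3.8}
$$

Let $\mathcal A'$ be the event that $\mathcal A$, $Z\in R$, (3.5) and (3.7) all hold. By (3.4), $\mathbb P(\mathcal A')\ge1/(40M^2)$. Put

$$
\Lambda=\prod_u\frac{1+c_uZ_u}{2},\qquad\text{so that}\qquad \log(2^M\Lambda)=\sum_uI(c_u)+\Xi(c,Z).
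$$

By the definition of $G$,

$$
I(c_u)-(1-s)I(a_u)-sI(b_u)+\tfrac{\theta s(1-s)}2(a_u-b_u)^2\le G(a_u,b_u).
$$

Combine this with (3.2), (3.3), (3.5)–(3.8) and $\log\pi=-\theta H+\text{const}$. On $\mathcal A'$ we obtain $\Lambda\le e^Q\pi(Z)$, where

$$
Q=MB'+4\theta M\sqrt\omega-\log\min\{\pi(U),\pi(V)\}+C\sqrt{M\log M}.
$$

**Step 4: change of measure.** For $u=1,\dots,M$ in turn, reveal $Z_u$ and then $(X_u,Y_u)$. This factors the joint law as

$$
\mathbb P(X=x,Y=y,Z=z)=\Lambda(x,y,z)\,q_z(x,y).
$$

Here $q_z$ is the product of the conditional laws of the pairs $(X_u,Y_u)$, chosen arbitrarily after histories of probability zero. For each $z$ it sums to one over $(x,y)$. Consequently

$$
\frac1{40M^2}\le\mathbb P(\mathcal A')\le\sum_{z\in R}e^Q\pi(z)\sum_{x,y}q_z(x,y)=e^Q\pi(R).
$$

It remains to prove (3.1) with $\log2$ in place of $\eta$. Replace each of $U,V$ by its most probable point. This reduces its mass by a factor of at most $2^M$. Now $a=X$ and $b=Y$, so the term $32M\sqrt\omega$ in (3.8) is absent, and the same proof applies. ∎

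**Theorem 3.1.** (Relaxation of even functions.) *We have*

$$
\gamma^{\rm ev}(\theta)\ge e^{-M(B(\theta)/2+\eta)-C\sqrt{M\log M}},\qquad
\gamma(\theta)\ge e^{-M(B(\theta)+\eta)-C\sqrt{M\log M}} .
$$

*Proof.* Let $f$ have median zero, and let $g(\sigma)$ be the maximum of $|f(\sigma)-f(\sigma')|$ over neighbors $\sigma'$. For $t>0$, every shortest path from $U=\{f\ge t\}$ to $V=\{f\le0\}$ meets $R=\{Mg\ge t\}$. Moreover $\pi_\theta(U)\le\pi_\theta(V)$, and $V=-V$ when $f$ is even.

Apply Proposition 3.1 to $f$ and to $-f$, and let $e^{-Q}$ denote the exponential factor in (3.1). We obtain $\pi_\theta(|f|\ge t)\le2e^Q\pi_\theta(Mg\ge t)$. Integrating against $2t\,dt$ gives

$$
\operatorname{Var}_{\pi_\theta}f\le2M^2e^Q\,\mathbb E_{\pi_\theta}g^2 .
$$

Every move has probability at least $e^{-2h\theta}/(2M)$, so $\mathbb E_{\pi_\theta}g^2\le4Me^{2h\theta}\mathcal E_\theta(f)$. ∎

The odd part of the initial distribution can decay at any temperature along the way. Only the even part has to relax near $T_f$.

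**Proposition 3.2.** *For every $0\le j\le K$, the error of a nondecreasing sequence $\theta_0,\dots,\theta_K$ is at most*

$$
e^{CM}\Big[\exp\Big(-\sum_{k=0}^K\gamma(\theta_k)\Big)+\exp\Big(-\sum_{k=j+1}^K\gamma^{\rm ev}(\theta_k)\Big)\Big]+2hM(\theta_K-\theta_j). \tag{3.9}
$$

*Proof.* For a signed measure $\xi$ put $\|\xi\|_\theta^2=\sum_\sigma\xi(\sigma)^2/\pi_\theta(\sigma)$. Then $\|\xi\|_1\le\|\xi\|_\theta\le e^{CM}\|\xi\|_1$. If $\xi$ has total mass zero, $P_\theta$ contracts this norm by the factor $1-\gamma(\theta)$. If $\xi$ is also even, the factor is $1-\gamma^{\rm ev}(\theta)$.

We have $\pi_\theta/\pi_{\theta'}\le e^{2hM|\theta-\theta'|}$. Hence all changes of norm along the sequence together cost a factor of at most $e^{hM\theta_f}$, and

$$
\|\pi_\theta-\pi_{\theta'}\|_{TV}\le2hM|\theta-\theta'| .
$$

Split $\nu=\nu^{\rm o}+\nu^{\rm e}$ into its odd and even parts, and write $P_k,\pi_k$ for $P_{\theta_k},\pi_{\theta_k}$. Then

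$$
\begin{aligned}
\nu P_0\cdots P_K-\pi_K={}&\nu^{\rm o}P_0\cdots P_K+(\nu^{\rm e}P_0\cdots P_j-\pi_j)P_{j+1}\cdots P_K\\
&+\sum_{k=j}^{K-1}(\pi_k-\pi_{k+1})P_{k+1}\cdots P_K .
\end{aligned}
$$

The measure $\nu^{\rm o}$ has mass zero, and $\nu^{\rm e}P_0\cdots P_j-\pi_j$ is even with mass zero. The three terms give the three terms of (3.9). ∎

**Corollary 3.1.** *For fixed $\epsilon>0$, uniformly over $\mathcal C_M(\omega)$,*

$$
\begin{aligned}
M^{-1}\log K_{\exp}(\epsilon)&\le\max\{B(\theta_0),\tfrac12B(\theta_f)\}+\eta+o(1),\\
M^{-1}\log K_{\log}(\epsilon)&\le\max\{\tfrac{\theta_f}{\theta_0}(B(\theta_0)+\eta),\ \tfrac12B(\theta_f)+\eta\}+o(1),\\
M^{-1}\log K_{\rm fix}(\epsilon)&\le B(\theta_f)+\eta+o(1).
\end{aligned}
$$

*Proof.* Let $M^{-1}\log K$ exceed the stated rate by a fixed positive amount, and take $j=K-\lceil K/M^2\rceil$. In each case $\theta_K-\theta_j=O(M^{-2})$; for logarithmic cooling this follows from concavity. So the last term of (3.9) tends to zero. By Theorem 3.1, the second sum in (3.9) is exponentially large in $M$.

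The first sum is also exponentially large. For exponential cooling, $\theta_k=\theta_0+o(1)$ during the first $K/M$ steps. For logarithmic cooling, $r\ge K^{\theta_0/\theta_f}$, so during the first $K^{\theta_0/\theta_f}$ steps

$$
\theta_k\le\theta_0\log(2r)/\log r=\theta_0+o(1).
$$

At constant temperature we use all $K$ steps. Hence (3.9) tends to zero. ∎

## 4. Hard Instances of Client-Server Assignment

### 4.1. The chain of magnetizations

Our instances consist of one or two communities of $n$ users each, where $n$ is even and as large as possible. The remaining users, at most three, are isolated. The *magnetization* of a community is the average of $\sigma_u$ over it, and $H$ will depend only on the vector $p$ of magnetizations.

This vector is a Markov chain on a grid of mesh $2/n$ in $[-1,1]$ or $[-1,1]^2$. Each move to a neighboring grid point has probability at least $1/(Cn)$. The chain is reversible for the weight $\psi_\theta(p)$, defined as $e^{-\theta H(p)}$ times the probability of $p$ under a uniform assignment. By Stirling's formula,

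$$
\psi_\theta(p)=\exp\big(-n\Phi_\theta(p)+O(\log n)\big),
$$

for a jointly continuous function $\Phi$ given below in each case.

A *$\delta$-block* is an interval of steps during which the inverse temperature has total variation at most $\delta$.

**Lemma 4.1.** *There is a constant $C_1$ such that the following holds for every fixed $\delta>0$ and all large $n$. Consider a $\delta$-block whose inverse temperatures are all within $\delta$ of $\theta$.*

*(a) If the chain is at $p$ at some time in the block, the probability that it is at $p'$ at a given later time in the block is at most $\exp(-n[\Phi_\theta(p')-\Phi_\theta(p)-C_1\delta])$.*

*(b) Suppose that each point $p$ of a set $U$ is joined to the complement of $U$ by a grid path on which $\Phi_\theta\le\Phi_\theta(p)+\delta$. Then the chain stays in $U$ for $\lceil e^{C_1\delta n}\rceil$ given consecutive steps of the block with probability at most $e^{-n}$.*

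*Proof.* We have $|\log(\psi_\vartheta/\psi_{\vartheta'})|\le Cn|\vartheta-\vartheta'|$.

(a) A bound $\nu\le\lambda\psi_\vartheta$ is preserved by $P_\vartheta$. Start from the bound $\psi_\theta/\psi_\theta(p)$ on the point mass at $p$. All changes of temperature together multiply it by at most $e^{C\delta n}$.

(b) Let $f$ vanish outside $U$, and let $\vartheta$ occur in the block. We may take the paths to be self-avoiding, so that their number and lengths are at most $(n+1)^2$. The Cauchy–Schwarz inequality along these paths gives

$$
\sum_p\psi_\vartheta(p)f(p)^2\le e^{C\delta n}\cdot\tfrac12\sum_{p,p'}\psi_\vartheta(p)P_\vartheta(p,p')\big(f(p)-f(p')\big)^2 .
$$

So the largest eigenvalue of $P_\vartheta$ restricted to $U$ is at most $1-e^{-C\delta n}$. The restriction is self-adjoint and has nonnegative entries, so this eigenvalue is its operator norm. Changing norms as in Proposition 3.2, the probability of staying in $U$ for $t$ steps is at most $e^{Cn}\exp(-te^{-C\delta n})$. Any $C_1>C$ suffices. ∎

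### 4.2. Two communities

We use two communities with weak traffic between them. As the chain cools, the imbalance penalty sends them to different servers. Just above $T_f$ it becomes better to place them on the same server, but by then a whole community would have to cross its barrier.

Fix $0\le\theta_0<\theta_f\le\bar\theta$ with $\theta_f>1$, and fix $0<\Gamma<B(\theta_f)$. Choose $\theta'$ and $\mu$ such that

$$
\max\{1,\theta_0\}<\theta'<\theta_f,\qquad B(\theta')>\Gamma,\qquad m(\theta')<\mu<m(\theta_f).
$$

For a small $\rho>0$, put $J_{uv}=(1-\rho)/n$ for distinct users of one community and $J_{uv}=\rho/n$ across communities. All these users have $\ell_u=1-(1-\rho)/n$. Choose $\kappa$ so that $\kappa\ell_u=\rho\mu$. If $\rho\le\kappa_0/2$, the instance lies in $\mathcal C_M(3/M)$.

Let $x,y$ be the two magnetizations, and put $z=x+y$, $v=x-y$ and $\tilde\theta=(1-2\rho)\theta$. From (2.1),

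$$
H=n\Big[\phi(z)-\frac{1-2\rho}4v^2\Big]+1-\rho,\qquad \phi(z)=\rho\mu|z|-\frac{z^2}4 . \tag{4.1}
$$

Hence

$$
\begin{aligned}
\Phi_\theta&=I(x)+I(y)+\theta\Big[\phi(z)-\frac{1-2\rho}4v^2\Big]\\
&=w_{\tilde\theta}(x)+w_{\tilde\theta}(y)+\theta\rho|z|\Big(\mu-\frac{|z|}2\Big).
\end{aligned}\tag{4.2}
$$

Let $\Psi_\theta=\Phi_\theta+2B(\tilde\theta)$. It vanishes at the *balanced points* $\pm(m(\tilde\theta),-m(\tilde\theta))$. Put $\zeta=\rho\mu/2$, so that $\phi$ is increasing on $[0,4\zeta]$.

**Claim 4.1.** *For every sufficiently small $\rho$ there is $c>0$ such that:*

1. *$\Psi_\theta\ge c$ if $0\le\theta\le\theta'$ and $|z|\ge2\zeta$;*
2. *$\Psi_\theta\ge c$ if $\theta'\le\theta\le\bar\theta$, $|z|\ge2\zeta$ and $xy\le0$;*
3. *$\Psi_\theta\ge\Gamma+c$ if $\theta'\le\theta\le\bar\theta$ and $xy=0$;*
4. *$\Psi_{\theta_f}\ge0$ if $|z|\le3\zeta$, whereas $\min\Psi_{\theta_f}\le-c$.*

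*Proof.* As $\rho\to0$, the function $\Psi$ converges uniformly in $(\theta,x,y)$ to

$$
\Psi^0=\big(w_\theta(x)+B(\theta)\big)+\big(w_\theta(y)+B(\theta)\big).
$$

This limit is nonnegative and vanishes only when $|x|=|y|=m(\theta)$. It is therefore positive on the compact sets $\{\theta\le\theta',\ |z|\ge2\mu\}$ and $\{\theta\le\bar\theta,\ xy\le0,\ |z|\ge2\mu\}$. On the set in part 3 it is at least $B(\theta')>\Gamma$.

Take $\rho$ so small that these strict inequalities also hold for $\Psi$, and so that $(1-2\rho)\theta'>1$ and $m(\tilde\theta_f)>\mu$.

If $0<|z|<2\mu$, then (4.2) expresses $\Psi_\theta$ as a sum of three nonnegative terms. The last is positive unless $\theta=0$, and in that case $\Psi_0=I(x)+I(y)>0$. Compactness now gives parts 1–3.

The same expression gives $\Psi_{\theta_f}\ge0$ for $|z|\le3\zeta<2\mu$. At $x=y=m(\tilde\theta_f)$ its first two terms vanish and the last is negative, which gives part 4. ∎

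Fix such a $\rho$. The next claim controls the chain while the temperature changes too fast for any equilibrium estimate to apply.

**Claim 4.2.** *For every sequence of nonnegative inverse temperatures, the chain started in $\{|z|\le2\zeta\}$ reaches $\{|z|\ge3\zeta\}$ within $t$ steps with probability at most $te^{-\zeta^2n/4}$.*

*Proof.* Suppose $\zeta<z<3\zeta$. Pair the move that raises $x$ with the move that lowers $y$. Both increase $v$ by $2/n$. The first raises $\phi(z)$ and the second lowers it, so by (4.1) the first is no more likely to be accepted. Their proposal probabilities are proportional to $1-x$ and $1+y$, and

$$
1-x=(1+y)-z\le(1-\zeta/2)(1+y).
$$

Pair the other two moves in the same way. At every temperature, the probability that $z$ increases is at most $1-\zeta/2$ times the probability that it decreases.

Thus $(1-\zeta/2)^{-nz/2}$ is a supermartingale until $z$ leaves $(\zeta,3\zeta)$. From a point with $\zeta<z\le2\zeta$, the probability of leaving at the upper end is at most $(1-\zeta/2)^{n\zeta/2}\le e^{-\zeta^2n/4}$. Negative $z$ is symmetric. Take a union bound over the last time before the exit at which $|z|\le2\zeta$. ∎

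**Theorem 4.1.** (Lower bound for all schemes.) *For the instance above there is $c_*>0$ such that the following holds for large $M$. Let $\vartheta_0,\dots,\vartheta_K\in[0,\bar\theta]$ satisfy*

$$
K\le e^{M\Gamma/2},\qquad\sum_k|\vartheta_{k+1}-\vartheta_k|\le e^{c_*M}.
$$

*If $\nu$ is uniform or $\nu=\pi_{\theta_0}$, then*

$$
\|\nu P_{\vartheta_0}\cdots P_{\vartheta_K}-\pi_{\theta_f}\|_{TV}\ge1-e^{-c_*M}.
$$

*Proof.* Decrease the constant of Claim 4.1 so that $c\le\zeta^2/4$. Put

$$
\delta=\frac{c}{4C_1},\qquad \tau=\lceil e^{cn/4}\rceil,\qquad c_*=\frac c{10}.
$$

Cut the sequence greedily into maximal $\delta$-blocks. Their number is at most $1+e^{c_*M}/\delta\le e^{cn/4}$. Call a block *long* if it has at least $\tau$ steps, and *short* otherwise. Group the blocks into *stages*, each consisting of a possibly empty run of short blocks followed by one long block. The last stage may lack the long block.

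Suppose that a stage begins with $|z|\le2\zeta$. Its short blocks and the first $\tau$ steps of its long block contain $O(e^{cn/2})$ steps. By Claim 4.2, $|z|<3\zeta$ throughout these steps, except with probability $O(e^{-cn/2})$.

Let $\theta$ be the first inverse temperature of the long block. Let $\mathcal O$ be the set of grid points within $2/n$, in each coordinate, of a balanced point. From any point with $|z|<3\zeta$ there is a path to a balanced point on which $\Phi_\theta$ does not increase:

- First reduce $|z|$ to zero with $v$ fixed. The function $I(x)+I(y)$ is even and convex in $z$, and $\phi$ increases with $|z|$ in this range.
- Then move along $z=0$, where $\Phi_\theta=2w_{\tilde\theta}(x)$.

By uniform continuity, nearby grid paths satisfy the hypothesis of Lemma 4.1(b) for $U=\{|z|<3\zeta\}\setminus\mathcal O$. So the chain visits $\mathcal O$ within the first $\tau$ steps of the long block, except with probability $O(e^{-cn/2})$.

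On $\mathcal O$ we have $\Psi_\theta=o(1)$. By Lemma 4.1(a), after the first such visit the probability of being at $p'$ at a given time in the block is at most

$$
\exp\big(-n[\Psi_\theta(p')-c/4-o(1)]\big). \tag{4.3}
$$

**Case 1:** $\theta\le\theta'$. By (4.3) and part 1 of Claim 4.1, the block ends with $|z|\le2\zeta$ except with probability $e^{-cn/2}$.

**Case 2:** $\theta>\theta'$. Now $\mathcal O\subset\{xy<0\}$. Since $n$ is even, the chain can leave $\{xy<0\}$ only through $\{xy=0\}$. By (4.3) and part 3, it does so during the block with probability at most

$$
(K+1)(n+1)^2e^{-n(\Gamma+3c/4-o(1))}\le e^{-cn/2},
$$

where we used $M\le2n+3$. By part 2, the probability of ending with $xy<0$ and $|z|>2\zeta$ is also at most $e^{-cn/2}$.

In both cases the next stage begins with $|z|\le2\zeta$, except with probability $O(e^{-cn/2})$. By part 1, so does the first stage, since $\nu=\pi_\theta$ for some $\theta\le\theta'$. Summing over the stages, the final state satisfies $|z|<3\zeta$ with probability $1-O(e^{-cn/4})$. By part 4, however, $\pi_{\theta_f}(|z|<3\zeta)\le e^{-cn+o(n)}$. ∎

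**Note:** Every cooling scheme satisfies the condition on total variation. The theorem also allows reheating, and cooling below $T_f$ as far as the fixed bound $\bar\theta$.

### 4.3. One community

The initial temperature matters because the chain must forget its starting state. Take one community with $J_{uv}=1/n$ for $u\ne v$, and $\kappa=0$. Then $H=-nx^2/2+\text{const}$ and $\Phi_\theta=w_\theta$.

**Proposition 4.1.** *Let $\theta_0>1$ and $0<\Gamma<B(\theta_0)$. On this instance the error is at least $1/2-o(1)$ for*

*(a) every sequence with $\theta_k\ge\theta_0$ and $K\le e^{n\Gamma}$;*

*(b) the logarithmic scheme with $K\le e^{n\Gamma\theta_f/\theta_0}$.*

*Proof.* Start at a grid point $x_*$ nearest to $m(\theta_0)$. Since $\pi_{\theta_f}(x>0)\le1/2$, it suffices to show that the chain reaches zero with probability $o(1)$.

(a) Let $g(x)$ be the probability that the chain at constant $\theta_0$, started at $x$, reaches $0$ before $x_*$. This function is nonincreasing on $[0,x_*]$. For $x>0$, upward moves are always accepted, and the acceptance probability of a downward move decreases with $\theta$. So $g$ is superharmonic on $(0,x_*)$ for every $P_{\theta_k}$.

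The decrements of $g$ across the edges $(x,x+2/n)$ sum to one. They are proportional to $1/[\psi_{\theta_0}(x)P_{\theta_0}(x,x+2/n)]$. Comparing the last edge with the first gives

$$
g(x_*-2/n)\le e^{-nB(\theta_0)+o(n)}.
$$

There are at most $K+1$ excursions below $x_*$, which proves (a).

(b) By (a) we may assume $K>e^{n\Gamma}$. Then $r\sim K^{\theta_0/\theta_f}$, and $e^{n\Gamma\theta_0/\theta_f}\le r\le2e^{n\Gamma}$. Put $c=B(\theta_0)-\Gamma$.

Divide $[\theta_0,\theta_f]$ into intervals of a small fixed length $\delta$, and divide time into the corresponding blocks. Since $k+r=r^{\theta_k/\theta_0}$, the block for $[\theta,\theta+\delta]$ has at least $r$ steps. It has at most

$$
r^{(\theta+\delta)/\theta_0}\le e^{n(B(\theta)-c+C\delta)}
$$

steps, where we used that $B(\theta)/\theta$ is nondecreasing.

Suppose the block begins with $x>0$ and $w_\theta(x)+B(\theta)\le c/2$, as the first block does. For small $\delta$, each of the following fails with probability $o(1)$.

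- The chain avoids zero during the block, by Lemma 4.1(a) and a union bound.
- It visits a grid point nearest to $m(\theta)$, by Lemma 4.1(b), since $r>\lceil e^{C_1\delta n}\rceil$.
- It then ends the block with $w_\theta(x)+B(\theta)\le c/4$, by Lemma 4.1(a).

Replacing $\theta$ by $\theta+\delta$ changes $w_\theta(x)+B(\theta)$ by at most $\delta$. So the hypothesis holds for the next block. The number of blocks is fixed, and (b) follows. ∎

### 4.4. Adiabatic time

**Theorem 4.2.** *Fix $0<\theta_0<\theta_f$, $\kappa_0>0$ and $0<\epsilon<1/2$. Let $\omega_M\to0$ with $\omega_M\ge3/M$. Write $\overline K$ for the supremum of $K(\epsilon)$ over $\mathcal C_M(\omega_M)$. Then, as $M\to\infty$,*

$$
\begin{aligned}
\lim M^{-1}\log\overline K_{\rm opt}=\lim M^{-1}\log\overline K_{\exp}&=\max\{B(\theta_0),\tfrac12B(\theta_f)\},\\
\lim M^{-1}\log\overline K_{\log}&=\max\{\tfrac{\theta_f}{\theta_0}B(\theta_0),\tfrac12B(\theta_f)\},\\
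\lim M^{-1}\log\overline K_{\rm fix}&=B(\theta_f).
\end{aligned}
$$

*Proof.* The upper bounds follow from Corollary 3.1, since $\eta\to0$ and $K_{\rm opt}\le K_{\exp}$.

A term equal to zero needs no lower bound. Theorem 4.1, with $\Gamma\uparrow B(\theta_f)$, gives the lower bound $B(\theta_f)/2$ for every cooling scheme. Proposition 4.1 gives the terms involving $B(\theta_0)$. Its part (a), with $\theta_f$ in place of $\theta_0$, gives the last line. ∎

**Corollary 4.1.** (Arbitrary graphs.) *Fix $\kappa_0>0$, $0<\epsilon<1/2$ and $0<\theta_0\le\theta_f/2$, that is, $T_0\ge2T_f$. For both $K=K_{\rm opt}$ and $K=K_{\exp}$,*

$$
\Big|\frac1M\log\sup_{\mathcal C_M(1)}K(\epsilon)-\frac{\alpha d}{8T_f}\Big|\le\log2+o(1).
$$

*Proof.* By Observation 2.1, $B(\theta_0)\le B(\theta_f)/2$ and $\theta_f/4-\frac12\log2\le B(\theta_f)/2\le\theta_f/4$. Apply Theorem 4.2 for the lower bound and Corollary 3.1, with $\eta\le\log2$, for the upper bound. ∎

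**Note:** Every instance has $\Delta F\le(1+\kappa_0)\alpha d$. Taking $\kappa_0$ small and $\theta_f$ large shows that no bound $C^M\exp(cM\Delta F/T_f)$, with absolute constants $C$ and $c<1/8$, can replace (1.1).

## 5. Numerical Values

The table evaluates the rates of Theorem 4.2. The last column is the rate of (1.1) when $\Delta F=\alpha d$.

| $\theta_0$ | $\theta_f$ | Best and exponential | Logarithmic | Constant | Bound (1.1) |
|---|---|---|---|---|---|
| 1 | 2 | 0.163 | 0.163 | 0.327 | $4+\log(M/2)$ |
| 1 | 8 | 1.653 | 1.653 | 3.307 | $16+\log(M/2)$ |
| 4 | 8 | 1.653 | 2.614 | 3.307 | $16+\log(M/2)$ |

In the four-user simulation of [2], logarithmic cooling converged faster than exponential cooling. For large instances at fixed accuracy, its worst-case rate is never smaller. It is strictly larger exactly when $B(\theta_0)/\theta_0>B(\theta_f)/(2\theta_f)$. The reason is that logarithmic cooling spends only about $K^{\theta_0/\theta_f}$ steps near the initial temperature.

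## 6. Conclusion

For two servers and edge weights small compared with the degree bound, we determined the exponential rate of the worst-case adiabatic time. Cooling from a sufficiently high temperature halves the fixed-temperature rate, exponential cooling achieves this, and no cooling scheme does better. For arbitrary graphs, our upper and lower bounds on the best rate differ by at most $\log2$. We have not closed that gap. The worst case here is taken over all ratios $\beta/\alpha$ below a given bound, so the rate for one prescribed positive ratio remains open, as does the case of three or more servers.
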